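# Online Kernel Learning under Joint Concentrated Differential Privacy: Minimax Regret against Adaptive Adversaries up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

An online kernel learner need not publish its hypothesis, since each user only needs one predicted value. This paper determines, up to logarithmic factors, the regret of such a learner when examples may depend on earlier predictions and each user's input and label must be hidden from all other users. Privacy means joint zero-concentrated differential privacy with parameter $\mu^2/2$, where $\mu\le1$. The kernel, the labels and the norm of the comparator are bounded by one. In the worst case over kernels, the minimax regret in $T$ rounds is $\min\{T,\sqrt T+(T/\mu^2)^{2/5}\}$ for the least square loss and $\min\{T,\sqrt T\mu^{-2/3}\}$ for the absolute loss. The upper bounds hold for every such kernel and come from adding a scalar perturbation to each prediction of a gradient algorithm. The lower bounds hold for all such private learners and use a linear kernel in dimension $2T$. They show that adaptivity has a polynomial cost. For pure privacy, upper and lower bounds are also proved, but these do not match.

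## Keywords

Online Learning, Joint Differential Privacy, Output Perturbation, Adaptive Adversary, Minimax Regret

## 1. Introduction

Online kernel algorithms learn from one example at a time, and their guarantees do not involve the dimension of the hypothesis space [1] [2]. Even on adversarial data their regret is of order $\sqrt T$ [3]. Nie and Wang [4] proposed to make such an algorithm differentially private [5], for any Mercer kernel, by adding one random number to its output. A constant shift leaves $f(x)-f(x')$ unchanged, so it can hide a value of $f$ but not the function. Their analysis also concerns only the latest example. Their proposal nevertheless raises a basic question: how well can a kernel learner do if it returns one perturbed value to each user, and these values must protect everyone else's example? This requirement is joint differential privacy [6], used here in the interactive form of [7].

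Earlier work leaves the question open. The regret bounds in [8] [9], where the hypothesis is published, grow with the dimension. Gaussian process noise [10] gives dimension-free rates in batch learning [11], but an adaptive adversary can learn this noise and aim later inputs at it. The private predictors in [7] [12] concern binary classes of finite Littlestone dimension. Adaptive inner product queries are answered in [13], but there the queries are public, whereas here they are the users' private inputs. A cost of adaptivity is known when the learner publishes its choice of expert [14]. That lower bound does not cover learners who keep their hypothesis hidden.

In this paper the following rates are proved under the normalization of Section 2, with privacy level $\mu\le1$. Logarithmic factors and the minimum with $T$ are omitted.

| Loss | Examples fixed in advance (upper bound) | Adaptive examples (upper and lower bound) |
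|---|---|---|
| least square | $\sqrt T+(T/\mu^2)^{1/3}$ | $\sqrt T+(T/\mu^2)^{2/5}$ |
| absolute | $\sqrt T\,\mu^{-1/2}$ | $\sqrt T\,\mu^{-2/3}$ |

The rates for fixed examples correspond to the batch rates of [11]. The last column is the main result. Its upper bounds hold for every normalized kernel, and its lower bounds for a kernel depending on $T$. In particular, least square regression keeps the non-private order $\sqrt T$ for all these kernels exactly when $\mu$ is at least $T^{-1/8}$, up to a logarithm. At $\mu=T^{-3/4}$ an adaptive adversary can force linear regret, although fixed sequences still allow regret $\tilde O(T^{5/6})$. No result of [4] is used in the proofs.

## 2. Fundamental Principles

Let $K$ be a Mercer kernel on a compact metric space $X$, with $K(x,x)\le1$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. Labels lie in $[-1,1]$, and $\operatorname{clip}$ is the projection onto this interval. The letters $c,C$ denote positive absolute constants.

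There are $T\ge2$ rounds. In round $t$ an adversary chooses $(x_t,y_t)$, using its own coins and the earlier predictions. The learner sees $x_t$, returns a prediction $a_t\in\mathbb R$, and then sees $y_t$. For $\ell(a,y)=(a-y)^2$ or $\ell(a,y)=|a-y|$, the regret is

$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T\ell(a_t,y_t)-\inf_{\|f\|_K\le1}\sum_{t=1}^T\ell(f(x_t),y_t)\Big].\tag{1}$$

Privacy is defined by the game of [7]. In one round $i$ of its choice, the adversary submits two examples. The learner receives the first in world 0 and the second in world 1, and the prediction $a_i$ is withheld from the adversary. The adversary's *view* consists of its coins and all other predictions.

**Definition 1.** *Two equivalent probability measures $P,Q$ are $\mu$-close if, in both orders,*

$$\int\Big(\frac{dP}{dQ}\Big)^{\lambda}dP\le e^{\lambda(\lambda+1)\mu^2/2}\qquad\text{for all }\lambda>0.\tag{2}$$

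*A learner is $\mu$-jointly private if, for every adversary, the laws of the view in the two worlds are $\mu$-close. It is purely $\epsilon$-jointly private if their likelihood ratio always lies in $[e^{-\epsilon},e^\epsilon]$.*

Condition (2) is zero-concentrated differential privacy with parameter $\mu^2/2$. It is preserved by measurable maps and implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-differential privacy for every $0<\delta<1$ [15].

The algorithm uses a kernel on time as well as on $X$. Put $L=\lceil\log_2T\rceil$, and let $J$ range over the dyadic subintervals of $\{1,\dots,2^L\}$. Give the whole interval the weight $\omega_J=1/2$ and every other one the weight $\omega_J=1/(2L)$. Define

$$W(j,t)=\sum_{J\ni j,t}\omega_J,$$

so that $W(t,t)=1$. With step size $\eta>0$, the algorithm is

$$f_t=-\eta\sum_{j<t}W(j,t)\,g_jK_{x_j},\qquad a_t=\operatorname{clip}\big(f_t(x_t)+b_t\big).\tag{3}$$

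Here $g_t=2(a_t-y_t)$ for the least square loss and $g_t=\operatorname{sign}(a_t-y_t)$ for the absolute loss, with $\operatorname{sign}0=0$. Thus $|g_t|\le\Gamma$, where $\Gamma=4$ and $\Gamma=1$ respectively.

The scalar $b_t$ is drawn from the conditional law of the last coordinate, given the earlier values $b_1,\dots,b_{t-1}$, of a centered Gaussian vector with covariance

$$\big(\sigma^2W(j,k)K(x_j,x_k)+s^2\mathbf 1_{j=k}\big)_{j,k\le t}.\tag{4}$$

The first term of (4) provides privacy. The second limits how fast the adversary can learn the first. Using the same $W$ in (3) and (4) lets the gradient steps cancel what the adversary does learn. Kernels on time are used for non-private dynamic regret in [16].

## 3. Differential Privacy Analysis

The first lemma collects standard facts on Gaussian conditioning.

**Lemma 1.** *Let $\zeta$ be a standard Gaussian vector in finite dimension, let $\xi_1,\dots,\xi_T$ be standard Gaussian numbers, and let $\mathcal F_0$ be a $\sigma$-field, all independent. Put*

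$$b_t=\sigma\langle\zeta,\Phi_t\rangle+s\xi_t,\tag{5}$$

*where $\|\Phi_t\|\le1$, $\Phi_t$ is $\mathcal F_{t-1}$-measurable, and $\mathcal F_t$ is generated by $\mathcal F_0,b_1,\dots,b_t$. Then the law of $b_t$ given $\mathcal F_{t-1}$ is the same as if $\Phi_1,\dots,\Phi_t$ were deterministic. If $s>0$, then $\hat\zeta_t=\mathbb E[\zeta\mid\mathcal F_t]$ satisfies*

$$\mathbb E\|\hat\zeta_T\|^2\le T\sigma^2/s^2.\tag{6}$$

*Proof.* Suppose that $\zeta$ has law $N(\hat\zeta_{t-1},\Sigma_{t-1})$ given $\mathcal F_{t-1}$, as it does for $t=1$ with $\hat\zeta_0=0$ and $\Sigma_0=I$. Then $b_t$ is conditionally Gaussian, with mean $\sigma\langle\hat\zeta_{t-1},\Phi_t\rangle$ and variance $v_t=\sigma^2\langle\Sigma_{t-1}\Phi_t,\Phi_t\rangle+s^2$. Given $\mathcal F_t$, the vector $\zeta$ is again Gaussian, with

$$\hat\zeta_t=\hat\zeta_{t-1}+\frac{\sigma}{v_t}\big(b_t-\sigma\langle\hat\zeta_{t-1},\Phi_t\rangle\big)\Sigma_{t-1}\Phi_t,\qquad\Sigma_t=\Sigma_{t-1}-\frac{\sigma^2}{v_t}\Sigma_{t-1}\Phi_t\Phi_t^{\top}\Sigma_{t-1}.$$

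Nothing changes if $v_t=0$. These are also the formulas for deterministic $\Phi_t$. Since $0\preceq\Sigma_{t-1}\preceq I$, each increment of the martingale $\hat\zeta_t$ has second moment at most $\sigma^2/s^2$. □

This gives a convenient realization of the algorithm. Apply the Gram–Schmidt process to the functions $K_x$ as the points are submitted, including both candidates in the privacy game. This identifies them isometrically with vectors in $\mathbb R^{T+1}$, by a rule that is the same in both worlds. Set

$$\Phi_t=\big(\sqrt{\omega_J}\,\mathbf 1_{t\in J}K_{x_t}\big)_J,\qquad\zeta=(\zeta_J)_J,\tag{7}$$

with independent $\zeta_J\sim N(0,I_{T+1})$, and let $\mathcal F_0$ be generated by the adversary's coins. Then $\langle\Phi_j,\Phi_t\rangle=W(j,t)K(x_j,x_t)$. By Lemma 1, the perturbation may be assumed to be given by (5).

The privacy proof combines tree aggregation [17] [18] with the billboard argument of [19].

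**Theorem 1.** *If $\sigma=3\Gamma L\eta/\mu$, then algorithm (3) is $\mu$-jointly private for every $s\ge0$.*

*Proof.* If $J$ is the right half of a dyadic interval, let $J^-$ be the left half. The value $W(j,t)$ is the same for all $j\in J^-$ and $t\in J$. Call it $W_J$, and note that $W_J\le1$. For all other $J$ put $J^-=\emptyset$ and $W_J=0$. Define

$$Z_J=\sigma\sqrt{\omega_J}\,\zeta_J-\eta W_J\sum_{j\in J^-}g_jK_{x_j}.$$

For $j<t$ there is exactly one $J$ with $j\in J^-$ and $t\in J$. Hence

$$f_t(x_t)+b_t=\sum_{J\ni t}\langle Z_J,K_{x_t}\rangle+s\xi_t.\tag{8}$$

Enlarge the view by all $\xi_t$ and by all $Z_J$ with $\min J\le T$, listed in the order of $\min J$. By (8) and induction, the submitted examples, the challenge round $i$, and $(a_t,g_t)$ for $t\ne i$ are the same functions of the enlarged view in both worlds. In each world, $g_iK_{x_i}$ is determined by the coins, the $\xi_t$ and the $Z_J$ with $\min J\le i$.

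Given its predecessors, $Z_J$ is therefore Gaussian with covariance $\sigma^2\omega_JI$ in both worlds. The two means agree unless $i\in J^-$, in which case they differ by at most $2\Gamma\eta$ in norm. There are at most $L$ such intervals. If $\delta_J$ is the distance between the means divided by $\sigma\sqrt{\omega_J}$, then surely

$$\sum_J\delta_J^2\le 8L^2\Gamma^2\eta^2/\sigma^2\le\mu^2.$$

The conditional $\lambda$-th moment of the likelihood ratio of $Z_J$ is $\exp(\lambda(\lambda+1)\delta_J^2/2)$. So the $\lambda$-th power of the full likelihood ratio, multiplied by $\exp(-\lambda(\lambda+1)\sum_J\delta_J^2/2)$, has mean one. This proves (2) for the enlarged view, and hence for the view. □

The next lemma is a form of the triangle-like inequality in [15]. It will be used in both of the following sections. Relative entropy is denoted by $D$.

**Lemma 2.** *If $Q$ and $Q'$ are $\mu$-close, then for every probability measure $P$ and every $\lambda>0$,*

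$$D(P\|Q)\le(1+1/\lambda)D(P\|Q')+(\lambda+1)\mu^2/2.\tag{9}$$

*Consequently $\sqrt{D(P\|Q)}\le\sqrt{D(P\|Q')}+\mu/\sqrt2$.*

*Proof.* Assume $D(P\|Q')<\infty$ and put $U=\ln(dQ'/dQ)$. Then $D(P\|Q)=D(P\|Q')+\mathbb E_PU$. The variational formula for relative entropy gives $\lambda\mathbb E_PU\le D(P\|Q')+\ln\mathbb E_{Q'}e^{\lambda U}$. Now (2) gives (9), and optimizing over $\lambda$ gives the last claim. □

## 4. Error Analysis

The regret is first split into an optimization part and a perturbation part. Put $\tilde a_t=f_t(x_t)+b_t$ and $G=\sum_tg_t\Phi_t$. Since $|y_t|\le1$, there holds $g_t(\tilde a_t-a_t)\ge0$. Convexity then gives

$$\ell(a_t,y_t)-\ell(f(x_t),y_t)\le g_t\big(\tilde a_t-f(x_t)\big).$$

Expanding $\|G\|^2$ shows that

$$\sum_tg_tf_t(x_t)=-\eta\sum_{j<t}g_jg_t\langle\Phi_j,\Phi_t\rangle\le-\frac\eta2\|G\|^2+\frac\eta2\sum_tg_t^2.\tag{10}$$

The component of $G$ belonging to the whole interval is $2^{-1/2}\sum_tg_tK_{x_t}$. So $|\sum_tg_tf(x_t)|\le\sqrt2\|G\|$ whenever $\|f\|_K\le1$. Altogether,

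$$\mathcal R_T\le\frac{\eta\Gamma^2T}2+\mathbb E\Big[\sqrt2\|G\|-\frac\eta2\|G\|^2\Big]+\mathbb E\sum_tg_tb_t.\tag{11}$$

For adaptive examples take $s>0$. The vector $G$ is $\mathcal F_T$-measurable, so

$$\mathbb E\sum_tg_tb_t=\sigma\,\mathbb E\langle\hat\zeta_T,G\rangle+s\sum_t\mathbb E[g_t\xi_t].$$

The negative term in (11) absorbs the first part, because

$$\big(\sqrt2+\sigma\|\hat\zeta_T\|\big)\|G\|-\frac\eta2\|G\|^2\le\frac{2+\sigma^2\|\hat\zeta_T\|^2}{\eta}.$$

For the absolute loss, $\mathbb E[g_t\xi_t]\le1$. For the least square loss, $g_t$ is a 2-Lipschitz function of $\tilde a_t$, and $\xi_t$ is independent of $(\tilde a_t-s\xi_t,y_t)$. Hence $\mathbb E[g_t\xi_t]\le2s$. By (6),

$$\mathcal R_T\le\frac2\eta+\frac{\eta\Gamma^2T}2+\frac{T\sigma^4}{\eta s^2}+\begin{cases}2Ts^2&\text{(least square loss)},\\ Ts&\text{(absolute loss)}.\end{cases}\tag{12}$$

For examples fixed in advance take $s=0$, so that $\mathbb Eb_t^2\le\sigma^2$. For the absolute loss, the last term of (11) is at most $T\sigma$. For the least square loss, assume $\eta\le1/2$. Let $\tilde a_t^0,g_t^0$ be the deterministic values obtained without perturbation, and put $d_t=g_t-g_t^0$. Since $\operatorname{clip}$ is nondecreasing and 1-Lipschitz, the expansion used in (10) gives

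$$\frac12\|d\|^2\le\sum_td_t(\tilde a_t-\tilde a_t^0)\le\langle d,b\rangle+\frac\eta2\|d\|^2.$$

Thus $\|d\|\le4\|b\|$ and $\mathbb E\sum_tg_tb_t=\mathbb E\langle d,b\rangle\le4T\sigma^2$. Therefore

$$\mathcal R_T\le\frac1\eta+\frac{\eta\Gamma^2T}2+\begin{cases}4T\sigma^2&\text{(least square loss)},\\ T\sigma&\text{(absolute loss)}.\end{cases}\tag{13}$$

It remains to choose the parameters.

**Theorem 2.** *Let $0<\mu\le1$ and $\nu=L/\mu$. For every Mercer kernel with $K(x,x)\le1$, algorithm (3) can be tuned so that it is $\mu$-jointly private and, against every adaptive adversary,*

$$\mathcal R_T\le\begin{cases}C\big(\sqrt T+(T\nu^2)^{2/5}\big)&\text{(least square loss)},\\ C\sqrt T\,\nu^{2/3}&\text{(absolute loss)}.\end{cases}\tag{14}$$

*Another $\mu$-jointly private tuning gives $C(\sqrt T+(T\nu^2)^{1/3})$ and $C\sqrt{T\nu}$, respectively, for examples fixed in advance.*

*Proof.* Take $\sigma=3\Gamma\nu\eta$, as in Theorem 1.

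For the least square loss, $s=\sigma\eta^{-1/4}$ turns (12) into $2/\eta+8\eta T+432T\nu^2\eta^{3/2}$. Choose $\eta=\min\{T^{-1/2},(T\nu^2)^{-2/5}\}$.

For the absolute loss, $s=3\nu^{4/3}\eta$ bounds (12) by $2/\eta+13T\nu^{4/3}\eta$. Choose $\eta=T^{-1/2}\nu^{-2/3}$.

In (13), choose $\eta=\frac12\min\{T^{-1/2},(T\nu^2)^{-1/3}\}$ and $\eta=(T\nu)^{-1/2}$, respectively. □

In the setting of [4], the examples are independent with a common law $\rho$. If the regression function satisfies $\|f_\rho\|_K\le1$, then for the least square loss

$$\frac1T\sum_t\mathbb E\big(a_t-f_\rho(x_t)\big)^2\le\frac{\mathcal R_T}T.$$

For fixed $\mu$, the average learning rate is therefore $O(T^{-1/2})$, with every example protected.

Pure privacy, the notion sought in [4], can be obtained at a slower rate. The device is mixing with a uniform law, as in [20].

**Corollary 1.** *For $0<\epsilon\le1$ and every kernel as in Theorem 2, there are purely $\epsilon$-jointly private learners whose regret against adaptive adversaries is at most $C(T/\epsilon)^{4/5}\ln^{6/5}T$ for the least square loss and $CT^{5/6}\epsilon^{-2/3}\ln T$ for the absolute loss.*

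*Proof.* Put $\Lambda=\ln(T-1)+(T-1)\ln(2T+1)\ge1$ and $\mu=\epsilon/\sqrt{2\Lambda}$. With probability $1/T$, decided at the start, return independent uniform points of the grid $\{k/T:|k|\le T\}$ in all rounds. Otherwise run the learner of Theorem 2 and round its predictions to this grid. These changes add $O(1)$ to the regret, so (14) gives the stated bounds.

Fix the adversary's coins and a string $o$ of $T-1$ shown predictions. Let $P^0(o)$ and $P^1(o)$ be its probabilities for the rounded learner in the two worlds. After mixing, they become $(1-1/T)(P^j(o)+e^{-\Lambda})$ for $j=0,1$. Either both $P^j(o)$ vanish, or Lemma 2 applied to the point mass at $o$ shows that the two numbers $\sqrt{-\ln P^j(o)}$ differ by at most $\mu/\sqrt2$.

For $u\ge0$, the derivative of $\ln(e^{-u^2}+e^{-\Lambda})$ has absolute value at most $2u\min\{1,e^{\Lambda-u^2}\}\le2\sqrt\Lambda$. The log likelihood ratio is therefore at most $\mu\sqrt{2\Lambda}=\epsilon$ in absolute value. □

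## 5. Lower Bound Analysis

In this section $X$ is the unit ball of $\mathbb R^{2T}$, $K(x,x')=\langle x,x'\rangle$, and the private learner is arbitrary.

For an integer $1\le n\le T$, form $B=\lfloor T/n\rfloor\ge T/(2n)$ consecutive windows of $n$ rounds. Assign them mutually orthogonal subspaces of dimension $n+1$. The comparator will have a component of norm $\alpha\le\sqrt{n/T}$ in each subspace, so its norm is at most one. Unused rounds receive the *blank* example $(0,0)$, on which the comparator has no loss. Each window uses fresh coins, and its rounds are numbered $1,\dots,n$.

The first strategy hides a unit vector and turns it slightly after each prediction. Accumulating random probes in this way resembles the attacks on linear sketches in [21] [22]. Arbitrary learners are handled by an exact change of variables, in the spirit of [23].

Fix $0<\beta\le1$ and a bounded measurable function $\vartheta$. On $[0,2\pi)\times\{-1,1\}$ define the density

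$$p(\varphi,e)=\frac{2+\sin\varphi+e\cos\varphi}{8\pi},$$

extended periodically in $\varphi$. Draw a uniform unit vector $m_1$ in the subspace of the window. In round $k$, draw a uniform unit vector $v_k\perp m_k$ in that subspace and, independently, $(\varphi_k,e_k)\sim p$. Submit

$$x_k=m_k\cos\varphi_k+v_k\sin\varphi_k,\qquad y_k=\beta e_k.$$

After receiving $a_k$, put

$$\theta_k=\vartheta(a_k),\qquad m_{k+1}=m_k\cos\theta_k-v_k\sin\theta_k.$$

Let $q_k=(1+1/n)^{1-k}$. The strategy stops after an independent time $\tau\le n$ with $\Pr\{\tau\ge k\}=q_k$ for $k\le n$. The rest of the window is blank.

**Lemma 3.** *Put $\Delta=n^2\mu^2/2$ for a $\mu$-jointly private learner, or $\Delta=n\epsilon$ for a purely $\epsilon$-jointly private one. With $\Theta=\mathbb E\sum_{k\le\tau}\theta_k^2$, there holds*

$$\mathbb E\sum_{k\le\tau}e_k\theta_k\le\Delta+\frac\Theta4,\qquad\mathbb E\sum_{k\le\tau}e_k\langle m_1,x_k\rangle\ge\frac n{16}(1-4\Theta).\tag{15}$$

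*Proof.* Expectations below refer to the strategy without stopping. Stopping only multiplies the expected contribution of round $k$ by $q_k$. Define

$$w_k=\frac{p(\varphi_k+\theta_k,e_k)}{p(\varphi_k,e_k)},\qquad V_k=\big(m_k,(v_j,\varphi_j,e_j,a_j)_{k\le j\le n}\big).$$

Both $w_k$ and $V_{k+1}$ are functions of $V_k$, and $\ln w_k$ is bounded. Consider three laws, with the earlier windows always played as usual.

- $P_k$ is the actual law of $V_k$.
- $Q_k$ is the law of $V_k$ when rounds $1,\dots,k-1$ are blank and the strategy starts in round $k$ from a uniform $m_k$.
- $Q_k'$ is the law of $V_{k+1}$ in the experiment defining $Q_k$, except that $\theta_k$ is replaced by zero.

*Step 1: change of variables.* For every bounded measurable $\Psi$,

$$\mathbb E_{Q_k}[w_k\Psi(V_{k+1})]=\mathbb E_{Q_k'}\Psi(V_{k+1}).\tag{16}$$

To prove this, fix the learner's coins and the coins of the earlier windows. Since the preceding rounds of the window are blank, $\theta_k$ is a function $\theta(x_k)$. The conditional mean of $\Psi(V_{k+1})$ after round $k$ is a function $H(x_k,e_k,m_{k+1})$, which is the same in both experiments.

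Put $u_k=-m_k\sin\varphi_k+v_k\cos\varphi_k$. Under $Q_k$, the pair $(m_k,v_k)$ is a uniform orthonormal pair. Rotation within its plane preserves this law. So $(x_k,u_k)$ is a uniform orthonormal pair independent of $(\varphi_k,e_k)$, and

$$m_{k+1}=x_k\cos(\varphi_k+\theta_k)-u_k\sin(\varphi_k+\theta_k).$$

Given $(x_k,u_k)=(x,u)$, the left side of (16) is

$$\sum_{e=\pm1}\int_0^{2\pi}p(\varphi+\theta(x),e)\,H\big(x,e,\,x\cos(\varphi+\theta(x))-u\sin(\varphi+\theta(x))\big)\,d\varphi.$$

By periodicity, $\theta(x)$ may be replaced by zero. This gives the right side of (16).

*Step 2: an entropy recursion.* Put $D_k=D(P_k\|Q_k)$ and $\gamma_k=\mathbb E\ln w_k$, so that $D_1=0$. By (16), $w_kQ_k$ is a probability measure under which $V_{k+1}$ has law $Q_k'$. Data processing gives

$$0\le D(P_{k+1}\|Q_k')\le D(P_k\|w_kQ_k)=D_k-\gamma_k.\tag{17}$$

In the experiment defining $Q_k'$, the adversary sets $m_{k+1}=m_k$ and never uses $a_k$. Replacing its $k$-th example by a blank produces $Q_{k+1}$. Thus $Q_k'$ and $Q_{k+1}$ arise from the two worlds of a privacy game. By (17) and (9) with $\lambda=n$,

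$$D_{k+1}\le(1+1/n)(D_k-\gamma_k)+(n+1)\mu^2/2.$$

Under pure privacy, the same inequality holds with $\epsilon$ as the last term, because $dQ_k'/dQ_{k+1}\le e^\epsilon$. Since $q_{k+1}\le n/(n+1)$, in both cases

$$q_{k+1}D_{k+1}\le q_kD_k-q_k\gamma_k+\Delta/n.$$

All $D_k$ are therefore finite. Summing and using $D_{n+1}\ge0$ yields

$$\sum_{k=1}^nq_k\gamma_k\le\Delta.\tag{18}$$

*Step 3: the learner's correlation.* With $z=8\pi p(\varphi,e)$, direct differentiation gives

$$\partial_\varphi^2\ln p=(2-2z)/z^2\ge-1/2.$$

Hence $\ln w_k\ge\theta_k\,\partial_\varphi\ln p(\varphi_k,e_k)-\theta_k^2/4$. The prediction precedes the label, so $e_k$ and $\theta_k$ are independent given $\varphi_k$. Moreover,

$$\mathbb E[\partial_\varphi\ln p(\varphi_k,e_k)\mid\varphi_k]=\frac{\cos\varphi_k}{2+\sin\varphi_k}=\mathbb E[e_k\mid\varphi_k].$$

It follows that $\gamma_k\ge\mathbb E[e_k\theta_k]-\mathbb E\theta_k^2/4$. With (18), this proves the first inequality in (15).

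*Step 4: the comparator's correlation.* Since $\mathbb E[e_k\cos\varphi_k]=1/4$ and $\mathbb E[e_k\sin\varphi_k]=0$,

$$\mathbb E[e_k\langle m_1,x_k\rangle]=\tfrac14\mathbb E\langle m_1,m_k\rangle.$$

The update satisfies

$$\langle m_1,m_{k+1}-m_k\rangle\ge-\tfrac12\theta_k^2-|\theta_k\langle m_1,v_k\rangle|\ge-\theta_k^2-\tfrac12\langle m_1,v_k\rangle^2.$$

The vector $v_k$ is conditionally uniform on the unit sphere of an $n$-dimensional space, so $\mathbb E\langle m_1,v_k\rangle^2\le1/n$. Hence $\mathbb E\langle m_1,m_k\rangle\ge\frac12-\sum_{j<k}\mathbb E\theta_j^2$. The $q_k$ decrease, and their sum over $k\le n$ is $(n+1)(1-(1+1/n)^{-n})\ge n/2$. Therefore

$$\sum_kq_k\mathbb E\langle m_1,m_k\rangle\ge n/4-n\Theta,$$

which proves the second inequality. □

For the least square loss with $\mu$ above about $T^{-1/3}$, a second strategy is needed. It keeps the input fixed and adapts the labels.

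**Lemma 4.** *Let the learner be $\mu$-jointly private, and let $1\le r\le\min\{1/(2\mu),n/2\}$. For the least square loss, there is a strategy whose expected regret in one window, against a component of norm $\alpha$ chosen in hindsight, is at least*

$$\alpha r-\alpha^2n-4r^2/n^2.\tag{19}$$

*Proof.* All inputs equal one unit vector $m$. Draw a fair sign $e$, mark each round independently with probability $r/n$, and start a counter at $A=0$. In a marked round the label is $e$. In an unmarked round the label is $-\operatorname{clip}(A)$, and afterwards $\bar a_k=\operatorname{clip}(a_k)$ is added to $A$.

Compare both learner and comparator with the prediction zero. The learner gains at most $2\bar a_ky_k-\bar a_k^2$ in round $k$. Let $h(A)=\int_0^A\operatorname{clip}(u)\,du$. Since $h'$ is 1-Lipschitz, the gain in an unmarked round is at most $2h(A)-2h(A+\bar a_k)$. These gains sum to at most $-2h(A_*)$, where $A_*$ is the final counter.

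The mark of round $k$ is independent of $(e,a_k)$. So the expected gain in marked rounds is at most $2\chi\,\mathbb E[eA_*]$, where $\chi=r/(n-r)\le1$. The learner's total expected gain is at most

$$\sup_A\big(2\chi|A|-2h(A)\big)=\chi^2\le4r^2/n^2.$$

The better of the comparators $\pm\alpha m$ gains $2\alpha|eN+Y|-\alpha^2n$, where $N$ counts the marked rounds and $Y$ is the sum of the unmarked labels. Condition on the marks. Predictions in marked rounds are never used, so changing one marked label is a privacy game. By Lemma 2 and Pinsker's inequality, it changes the law of $Y$ by at most $\mu/2$ in total variation.

Changing these labels one at a time shows that the laws of $Y$ for $e=1$ and $e=-1$ are within $N\mu/2$. Since $|N+Y|+|-N+Y|\ge2N$ and $\mathbb EN^2\le2r^2$,

$$\mathbb E|eN+Y|\ge\mathbb E\big[N(1-N\mu/2)\big]\ge r-\mu r^2\ge r/2.$$

Subtracting the learner's gain proves (19). □

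The two lemmas show that Theorem 2 is optimal up to its logarithmic factors.

**Theorem 3.** *Let $K$ be the linear kernel on the unit ball of $\mathbb R^{2T}$, and let $0<\mu\le1$. For every $\mu$-jointly private learner there is an adaptive adversary with*

$$\mathcal R_T\ge\begin{cases}c\min\{T,\ \sqrt T+(T/\mu^2)^{2/5}\}&\text{(least square loss)},\\ c\min\{T,\ \sqrt T\,\mu^{-2/3}\}&\text{(absolute loss)}.\end{cases}\tag{20}$$

*For every purely $\epsilon$-jointly private learner with $0<\epsilon\le1$, some adaptive adversary forces $\mathcal R_T\ge c\min\{T,\sqrt T/\epsilon\}$ for the absolute loss.*

*Proof.* Orthonormal inputs with independent fair signs as labels give

$$\mathcal R_T\ge\sqrt T\tag{21}$$

for both losses, by comparison with $T^{-1/2}\sum_ty_tx_t$.

*Absolute loss.* In Lemma 3 take $\beta=\alpha=\sqrt{n/T}$ and $\theta_k=\bar a_k/(16\sqrt n)$, where $\bar a_k=\operatorname{clip}(a_k/\alpha)$. Then $\Theta\le1/256$. In a round $k\le\tau$, the learner loses at least $\alpha(1-e_k\bar a_k)$, and the comparator $\alpha m_1$ loses $\alpha(1-e_k\langle m_1,x_k\rangle)$. If $\Delta\le2^{-11}\sqrt n$, then by (15) each window contributes at least

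$$\alpha\Big(\frac{63n}{1024}-16\sqrt n\,\Delta-\frac{\sqrt n}{64}\Big)\ge\frac{\alpha n}{32}.$$

Hence $\mathcal R_T\ge\sqrt{nT}/64$. The condition on $\Delta$ is $n\le(32\mu)^{-4/3}$, or $n\le(2^{11}\epsilon)^{-2}$ under pure privacy. Take the largest such integer $n\le T$. If there is none, then $\mu$ or $\epsilon$ is bounded below and (21) suffices. Both claims for the absolute loss follow.

*Least square loss.* Put $R=(T/\mu^2)^{2/5}$. By (21), it suffices to prove $\mathcal R_T\ge c\min\{T,R\}$ when $\mu\le1/2$ and $T$ exceeds a large absolute constant.

First apply Lemma 4 with

$$r=\min\{1/(2\mu),T^{1/3}\},\qquad n=\big\lceil(256r^2T)^{1/5}\big\rceil,\qquad\alpha=\sqrt{n/T}.$$

Then $2r\le n\le5(r^2T)^{1/5}$. For large $T$, also $n\le T$ and $n^3\le r^2T/16$. The last inequality and $n^5\ge256r^2T$ show that each negative term in (19) is at most $\alpha r/4$. Summing over the windows gives

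$$\mathcal R_T\ge\frac r4\sqrt{T/n}\ge c\min\{R,T^{2/3}\}.\tag{22}$$

Next put $n=\lfloor\min\{T,128^{-4/5}R^2/T\}\rfloor$. If $n^3<256T$, then $\min\{T,R\}\le CT^{2/3}$ and (22) finishes the proof. Otherwise set

$$\alpha=\tfrac1{16}\sqrt{n/T},\qquad\kappa=(\alpha n)^{-1/2}\le1.$$

Apply Lemma 3 with $\beta=1$ and $\theta_k=\kappa\operatorname{clip}(a_k)$. Put $S=\mathbb E\sum_{k\le\tau}\operatorname{clip}(a_k)^2$, so that $\Theta=\kappa^2S$. Clipping does not increase the loss. Expanding the squares and using (15), the regret of one window against $\alpha m_1$ is at least

$$S-\frac2\kappa\Big(\Delta+\frac{\kappa^2S}4\Big)+\frac{\alpha n}8(1-4\kappa^2S)-\alpha^2n\ \ge\ \frac{\alpha n}{16}-2\Delta\sqrt{\alpha n}.$$

Here the coefficient of $S$ is $(1-\kappa)/2\ge0$, and $\alpha\le1/16$. The choice of $n$ gives $n^{5/4}\le T^{-1/4}\mu^{-2}/128$, which is equivalent to $\Delta\le\sqrt{\alpha n}/64$. So each window contributes at least $\alpha n/32$, and

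$$\mathcal R_T\ge\sqrt{nT}/1024\ge c\min\{T,R\}.\qquad\square$$

## 6. Conclusion

A scalar perturbation of each prediction protects every example for every normalized Mercer kernel (Theorem 1). Under joint concentrated privacy and in the worst case over kernels, its regret against adaptive adversaries is optimal up to a factor $\ln^{4/5}T$ for the least square loss and $\ln^{2/3}T$ for the absolute loss (Theorems 2 and 3).

Besides these logarithms, three questions remain open.

- The bounds for pure privacy do not match.
- Lemma 3 does not apply to learners that are only $(\epsilon,\delta)$-private.
- A fixed smooth kernel may allow smaller regret than the worst case determined here.
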